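# When One Rough Experiment Suffices: A Phase Transition in the Identifiability of Two-Point Kernels in Nonlinear Integral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a two-point kernel $\phi(x,y)$ in the operator $u\mapsto\int\phi(x,y)F(u(y)-u(x))\,dy$ on a cube in $\mathbb R^d$. The law $F$ is real analytic, is not a polynomial, and has an integrable derivative of some order. The inputs are fractional Brownian fields with Hurst index $H\in(0,1)$. We prove that one input-output pair almost surely determines every kernel of Sobolev smoothness $\beta$ when $d-2\beta<H<\beta$, although the kernel has twice as many variables as the output. When $H>\beta$ or $H<d-2\beta$, no finite number of pairs suffices. In the identifiable range, the same pair determines the kernel and an unknown law together, up to a scalar, provided the kernel is not a product and its $y$-integral is not identically zero. For Gevrey kernels vanishing outside the cube in $y$, and known laws with rational derivative, we find the exponent of the sub-polynomial minimax rate and show that no bounded inputs improve it.

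## 1. Introduction

Nonlinear integral operators describe internal forces in scalar peridynamic models [19] and interactions on large networks [16]. We consider
$$R_{\phi,F}[u](x):=\int_D\phi(x,y)\,F\big(u(y)-u(x)\big)\,dy=b(x),\qquad x\in\Omega,\tag{1.1}$$
where $D=(0,1)^d$ and the observation window $\Omega\subset D$ is an open axis-parallel cube, possibly very small. The kernel $\phi$ records the heterogeneity of the medium, and $F$ is the interaction law. Learning $\phi$ from finitely many pairs $(u_m,b_m)$ looks impossible, since $\phi$ has $2d$ variables and each output has $d$.

Wang, Lu and Yu [20] asked how input roughness affects kernel recovery, and whether some roughness is optimal. For kernels of one variable, they found under-rough and over-rough regimes in the error bounds of Tikhonov estimators. Their transition point moves with the regularizer. Their kernel is also assumed orthogonal to the null space, with smoothness measured in the eigenbasis of the normal operator. They leave open non-factorized or non-translation-invariant interactions, and kernels not aligned with that basis.

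We take up their question for (1.1), in a form that does not involve an estimator: *which kernels can a fixed number of experiments determine, and how does the answer depend on roughness?*

**Related work.** Lu, An and Yu [14] describe the identifiable kernels through the spectrum of the normal operator. Minimax rates in the associated spectral classes, as the number of samples grows, are proved in [22, 13]. Guarantees for learning linear operators [4, 7] also use a growing number of pairs. Heterogeneous kernels and nonlinear laws are learned numerically in [11, 21]. Single-measurement uniqueness is known for a potential in the fractional Calderón problem [9] and for finite-dimensional model classes [23]. In those results the unknown has no more variables than the data.

Several ideas in our proofs come from elsewhere. Higher-order linearization [12] extracts information from a nonlinearity through a family of measurements. Here the oscillations of one input play that role, by the true-roughness argument of [8, 10]. Fourier estimates for occupation measures go back to Berman [2]; see also [6, 18]. Our lower bound for these measures is a uniform, quantitative relative of the quadratic variation formula for Brownian local time [3]. Its proof uses the decoupling of [5]. Our construction of null kernels borrows the smoothing iteration of the Nash–Moser method [17].

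**Main results.** Suppose $F$ is analytic and non-polynomial, with an integrable derivative of some order, and the inputs are independent fractional Brownian fields. Smaller $H$ means rougher data. For kernels in the ordinary Sobolev space of order $\beta$, Theorem 3.1 gives the following almost sure picture.

| Regime | Condition | Conclusion |
|---|---|---|
| under-rough | $H>\beta$ | infinite-dimensional null space, for any finite number of inputs |
| identifiable | $d-2\beta<H<\beta$ | one input gives uniqueness and uniform consistency |
| over-rough | $H<d-2\beta$ | infinite-dimensional null space, for any finite number of inputs |

The critical smoothness is therefore $\beta_c(H)=\max\{H,(d-H)/2\}$. We do not decide the case $\beta=\beta_c(H)$.

**Contributions.**

(1) We locate both transitions exactly. Neither depends on the estimator or on the number of experiments. For $d=1,2$, the critical smoothness is smallest at $H^*=d/3$.

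(2) Throughout the identifiable regime, one experiment determines the kernel and the law together, up to a scalar, under two explicit non-degeneracy conditions on the kernel (Theorem 3.2).

(3) For Gevrey kernels of order $a>1$ that vanish for $y\notin D$, and a known law with rational derivative, the minimax risk at noise level $\sigma$ is $\exp(-|\log\sigma|^{1/(ad)+o(1)})$. No fixed number of bounded inputs improves the exponent (Theorem 3.3).

**Notation.** We write $W^\beta$ for the $L^2$-Sobolev space of order $\beta$ and $\|\cdot\|_\beta$ for its norm. The symbol $\|\cdot\|$ denotes a Hilbert or operator norm, and $\hat f(\eta)=\int f(t)e^{-i\eta t}dt$. Constants $c,C>0$ may change from line to line. In pathwise statements they may depend on the inputs.

Section 2 sets up the model and states the structural results. Section 3 states the main theorems, and Section 4 discusses their limits. The longer proofs are in the appendices.

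## 2. Mathematical framework

### 2.1. Problem setting

**Assumption 2.1 (Admissible law).** The function $F:\mathbb R\to\mathbb R$ is real analytic, is not a polynomial, and satisfies $F^{(j)}\in L^1(\mathbb R)$ for some $j\ge0$.

Examples are $\tanh t$, $\arctan t$, $t/(1+t^2)$ and $te^{-t^2}$, each with any polynomial added. Away from the origin, the Fourier transform of an admissible law is a continuous function that is not identically zero.

**Assumption 2.2 (Rough inputs).** For $m=1,\dots,M$, we have $u_m=\bar u_m+\epsilon_0B_m$. Here $\bar u_m\in C^\infty(\mathbb R^d)$ is deterministic, $\epsilon_0>0$, and the $B_m$ are independent continuous centered Gaussian fields with
$$B_m(0)=0,\qquad \mathbb E|B_m(y)-B_m(y')|^2=|y-y'|^{2H},\qquad 0<H<1.$$

For $d=1$, the spectral decay exponent of [20] corresponds to $\alpha=H+\frac12$.

Only increments on $\bar D$ enter (1.1). By the Cameron–Martin theorem, $\bar u_m$ does not change their null sets, and $\epsilon_0$ can be absorbed into $F$. We therefore take $u_m=B_m$ in all lemmas, propositions and proofs, and write $u=u_1$.

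We know the inputs exactly and observe $b_m=R_{\phi,F}[u_m]+\sigma\dot W_m$, with white noises on $\Omega$ independent of each other and of the inputs. For known $F$, put $\mathcal A\phi=(R_{\phi,F}[u_m])_{m\le M}$. The conditional minimax risk over a class $\mathcal F$ is
$$\mathcal R_\sigma(\mathcal F)=\inf_{\hat\phi}\sup_{\phi\in\mathcal F}\mathbb E\big[\|\hat\phi-\phi\|^2_{L^2(\Omega\times D)}\,\big|\,u_1,\dots,u_M\big].$$

### 2.2. Minimum-discrepancy estimator

Let $\mathcal F$ be compact in $L^2$. Divide $\Omega$ into $\asymp1/\sigma$ congruent cubes. Let $\hat\phi$ minimize, over $\phi'\in\mathcal F$, the largest absolute cube average of $b_1-R_{\phi',F}[u]$. Each noise average has standard deviation $\asymp\sigma^{1/2}$. Hence, outside an event of probability at most $Ce^{-c\sigma^{-1/2}}$,
$$\text{every cube average of }R_{\hat\phi-\phi,F}[u]\text{ has modulus at most }2\sigma^{1/4}.\tag{2.1}$$

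### 2.3. From data roughness to occupation measures

For $f\in L^2(D)$, define the weighted occupation measure $\nu_f$ by $\int h\,d\nu_f=\int_Df(y)h(u(y))\,dy$. With $\check F(t)=F(-t)$, put
$$\Psi_{\phi,F}(x,v)=\int_D\phi(x,y)F(u(y)-v)\,dy=\big(\check F*\nu_{\phi(x,\cdot)}\big)(v).\tag{2.2}$$
The output is the restriction of $\Psi_{\phi,F}$ to the graph $v=u(x)$. When the input is rougher than the kernel, this restriction loses nothing.

**Lemma 2.3 (Continuation from a rough graph).** *Let $\beta>H$. Almost surely, the following holds for every finite sum $\Psi=\sum_i\Psi_{\phi_i,F_i}$ with $\phi_i\in W^\beta(\Omega\times D)$ and real analytic $F_i$. If $\Psi(x,u(x))=0$ for a.e. $x\in\Omega$, then $\Psi(x,\cdot)\equiv0$ for a.e. $x\in\Omega$.*

*Proof.* Put $h_n=2^{-n}e_1$ and $\delta_n(x)=u(x+h_n)-u(x)$. Each $2^{nH}\delta_n(x)$ is standard normal. Thus $\limsup_n2^{nH}|\delta_n(x)|\ge t$ with probability at least $\mathbb P(|N(0,1)|\ge t)$. Letting $t\downarrow0$ and using Fubini, this limsup is almost surely positive for a.e. $x$. Fix such a path.

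The integral of $\|\phi_i(x+h_n,\cdot)-\phi_i(x,\cdot)\|^2$ over $\Omega\cap(\Omega-h_n)$ is $O(2^{-2n\min(\beta,1)})$. Multiplying by $2^{2nH}$ and summing shows that this norm is $o(2^{-nH})$ for a.e. $x$.

Suppose $\partial_v^j\Psi$ vanishes a.e. on the graph. Subtracting its values above $x+h_n$ and $x$ gives, for a.e. $x$,
$$0=\big(\partial_v^{j+1}\Psi(x,u(x))+o(1)\big)\delta_n(x)+o(2^{-nH}).$$
So $\partial_v^{j+1}\Psi$ also vanishes a.e. on the graph. Induction and analyticity in $v$ finish the proof. ∎

It remains to recover $f$ from $\nu_f$. Put $\tau=(d-H)/(2H)$. Fix a real even Schwartz function $\psi$ with $\hat\psi$ supported in $\{1\le|\eta|\le2\}$, normalized by
$$\frac1\pi\int_1^2\int_{\mathbb R^d}\hat\psi(t)^2e^{-t^2|z|^{2H}/2}\,dz\,dt=1.\tag{2.3}$$
For dyadic $k$, set $\psi_{k,v}=k\psi(k(\cdot-v))$ and $T_kf=k^\tau\int_Df(y)\psi_{k,u(y)}\,dy\in L^2(\mathbb R)$. For real $f$, Plancherel's identity gives
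$$\|T_kf\|^2=\frac{k^{d/H}}\pi\int_1^2\hat\psi(t)^2|\hat\nu_f(tk)|^2\,dt.\tag{2.4}$$

**Proposition 2.4 (Occupation estimate).** *Let $\beta>(d-H)/2$ and $0<\kappa<\min\{\beta/d,\ \beta/H-\tau\}$. Almost surely, for all large dyadic $k$ and all $f\in W^\beta(D)$,*
$$\tfrac12\|f\|-k^{-\kappa}\|f\|_\beta\le\|T_kf\|\le2\|f\|+k^{-\kappa}\|f\|_\beta .$$

**Proposition 2.5 (Absence of polynomial relations).** *Let $\beta>(d-H)/2$. Almost surely, the following holds for all $f_1,\dots,f_n\in W^\beta(D)$ and all homogeneous polynomials $P$. If $P(\hat\nu_{f_1},\dots,\hat\nu_{f_n})\equiv0$, then $P(\langle f_1,w\rangle,\dots,\langle f_n,w\rangle)=0$ for every $w\in L^2(D)$.*

**Proposition 2.6 (Invisible weights).** *Let $H\le\beta<(d-H)/2$ and $M\ge1$. Almost surely, there is an infinite-dimensional space of $f\in W^\beta(D)$ whose occupation measures under $u_1,\dots,u_M$ all vanish.*

Propositions 2.4 and 2.5 are proved in Appendix A, and Proposition 2.6 in Appendix B.

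## 3. Identifiability and convergence in the small-noise limit

Let $\mathcal F^\beta$ be the unit ball of $W^\beta(\Omega\times D)$.

**Theorem 3.1 (Phase transition).** *Let Assumptions 2.1 and 2.2 hold, with $M\ge1$ fixed and $\beta>0$. Put $\beta_c(H)=\max\{H,(d-H)/2\}$. Almost surely:*

1. *If $\beta>\beta_c(H)$, then $\mathcal A$ is injective on $W^\beta(\Omega\times D)$, and $\mathcal R_\sigma(\mathcal F^\beta)\to0$ as $\sigma\to0$.*
2. *If $\beta<\beta_c(H)$, then $\mathcal A$ has an infinite-dimensional null space in $W^\beta(\Omega\times D)$, and $\inf_{\sigma>0}\mathcal R_\sigma(\mathcal F^\beta)>0$.*

The two failures have different causes. In the under-rough regime, the kernel can follow the oscillations of $u(x)$ and cancel the output point by point. This happens for arbitrary inputs of class $C^\gamma$ with $\gamma>\beta$, and in particular for all smooth inputs. In the over-rough regime, the kernel can cancel along the level sets of the inputs, and it is then invisible under every law.

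In dimension one, the optimal index $H^*=1/3$ corresponds to $\alpha^*=5/6$. Since $\epsilon_0$ is arbitrary, an arbitrarily small perturbation with $H$ in the identifiable range turns any smooth experiment into an identifying one.

**Theorem 3.2 (Unknown law).** *Let Assumption 2.2 hold with $M=1$, and let $\beta>\beta_c(H)$. Almost surely, the following holds simultaneously for all admissible $F_1,F_2$ and all $\phi_1,\phi_2\in W^\beta(\Omega\times D)$. Suppose $\phi_1$ is not of the form $p(x)q(y)$ and $\int_D\phi_1(\cdot,y)\,dy\not\equiv0$. If*
$$R_{\phi_1,F_1}[u]=R_{\phi_2,F_2}[u]\quad\text{a.e. on }\Omega,$$
*then $\phi_2=c\phi_1$ and $F_2=F_1/c$ for some $c\ne0$. In particular, the two operators agree on every bounded input.*

For rates, fix $a>1$ and $\Lambda>0$. Let $\mathcal G^a$ consist of the $\phi\in C^\infty(\bar\Omega\times\mathbb R^d)$ that vanish for $y\notin D$ and satisfy $|\partial^\gamma\phi|\le\Lambda^{|\gamma|+1}(|\gamma|!)^a$ for all multi-indices $\gamma$.

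**Theorem 3.3 (Small-noise minimax rate).** *Let $F$ be known, with $F'$ a non-polynomial rational function without real poles. Fix $M\ge1$. Under Assumption 2.2, almost surely,*
$$\mathcal R_\sigma(\mathcal G^a)=\exp\big(-|\log\sigma|^{\frac1{ad}+o(1)}\big)\qquad(\sigma\to0).$$
*For arbitrary measurable inputs bounded by a constant $C_*$, even if they depend on $\sigma$, we have $\mathcal R_\sigma(\mathcal G^a)\ge\exp(-C|\log\sigma|^{1/(ad)})$ for small $\sigma$. Here $C$ depends on the inputs only through $M$ and $C_*$.*

This covers $F(t)=\arctan t$ and $F(t)=t/(1+t^2)$. Theorems 3.1 and 3.2 are proved in Appendix C, and Theorem 3.3 in Appendix D.

**Remark 3.4 (Role of the nonlinearity).** Some condition on $F$ is necessary. If $F$ is a polynomial, any $\phi(x,y)=f(y)$ orthogonal to the powers $u_m^j$, $0\le j\le\deg F$, is invisible. For $F=\sin$, it suffices that $f$ be orthogonal to $\sin u_m$ and $\cos u_m$. In both cases $f$ can be smooth.

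## 4. Discussion and conclusion

For the operators (1.1) with an admissible law, input roughness decides whether a Sobolev kernel can be learned from finitely many experiments. Between two explicit thresholds one experiment suffices. Strictly beyond either threshold, no finite number does.

Uniqueness comes with weak stability. Even for Gevrey kernels, Theorem 3.3 rules out a polynomial rate from a fixed number of bounded inputs. We have not determined the rate on Sobolev balls, a rate for unknown laws, or the behavior at $\beta=\beta_c(H)$. The proofs also use scalar inputs that are known at all scales. Vector displacements, strain-dependent laws and discretely sampled inputs remain open.

## References

[1] P. Baldi and Y. Rinott, *On normal approximations of distributions in terms of dependency graphs*, Ann. Probab. 17 (1989).

[2] S. M. Berman, *Local times and sample function properties of stationary Gaussian processes*, Trans. Amer. Math. Soc. 137 (1969).

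[3] N. Bouleau and M. Yor, *Sur la variation quadratique des temps locaux de certaines semimartingales*, C. R. Acad. Sci. Paris 292 (1981).

[4] N. Boullé, D. Halikias and A. Townsend, *Elliptic PDE learning is provably data-efficient*, Proc. Natl. Acad. Sci. 120 (2023).

[5] J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math. 57 (1987).

[6] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl. 126 (2016).

[7] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen and A. M. Stuart, *Convergence rates for learning linear operators from noisy data*, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[8] P. Friz and A. Shekhar, *Doob–Meyer for rough paths*, Bull. Inst. Math. Acad. Sin. 8 (2013).

[9] T. Ghosh, A. Rüland, M. Salo and G. Uhlmann, *Uniqueness and reconstruction for the fractional Calderón problem with a single measurement*, J. Funct. Anal. 279 (2020).

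[10] M. Hairer and N. S. Pillai, *Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths*, Ann. Probab. 41 (2013).

[11] S. Jafarzadeh et al., *Heterogeneous peridynamic neural operators*, arXiv:2403.18597.

[12] Y. Kurylev, M. Lassas and G. Uhlmann, *Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations*, Invent. Math. 212 (2018).

[13] H. Li, F. Lu and S. Zhang, *A divide-and-conquer method for learning convolution kernels in operators*, arXiv:2612.50158.

[14] F. Lu, Q. An and Y. Yu, *Nonparametric learning of kernels in nonlocal operators*, J. Peridyn. Nonlocal Model. 6 (2024).

[15] F. Lust-Piquard, *Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$*, C. R. Acad. Sci. Paris 303 (1986).

[16] G. S. Medvedev, *The nonlinear heat equation on dense graphs and graph limits*, SIAM J. Math. Anal. 46 (2014).

[17] J. Moser, *A new technique for the construction of solutions of nonlinear differential equations*, Proc. Natl. Acad. Sci. 47 (1961).

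[18] L. D. Pitt, *Local times for Gaussian vector fields*, Indiana Univ. Math. J. 27 (1978).

[19] S. A. Silling, *Reformulation of elasticity theory for discontinuities and long-range forces*, J. Mech. Phys. Solids 48 (2000).

[20] J. Wang, F. Lu and Y. Yu, *When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators*, arXiv:2606.17672.

[21] J. Wang, X. Tian, Z. Zhang, S. Silling, S. Jafarzadeh and Y. Yu, *Monotone peridynamic neural operator for nonlinear material modeling with conditionally unique solutions*, Comput. Methods Appl. Mech. Engrg. 453 (2026).

[22] S. Zhang, X. Wang and F. Lu, *Minimax rates for learning kernels in operators*, arXiv:2502.20368.

[23] *Inverse problems with a single random measurement*, arXiv:2612.13517.

## Appendix A. Proofs of Propositions 2.4 and 2.5

An event holds *with overwhelming probability* if its complement has probability $O(k^{-p})$ for every $p$. We write $X\prec Y$ if, for each $\varepsilon>0$, $X\le k^\varepsilon Y$ with overwhelming probability, uniformly in auxiliary parameters. A quantity is *negligible* if it is $O(k^{-p})$ for every $p$.

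### A.1. Preliminaries

We use strong local nondeterminism [18, Lemma 7.1]: with $y_0=0$,
$$\operatorname{Var}\big(u(y_n)\mid u(y_1),\dots,u(y_{n-1})\big)\ge c\min_{0\le j<n}|y_n-y_j|^{2H}.\tag{A.1}$$

The operator $k^{-2\tau}T_k^*T_k$ has kernel $k(\psi*\psi)(k(u(y)-u(y')))$. In the cyclic integral for the trace of its $q$-th power, bound the closing factor by $Ck$. Then integrate out $u(y_q),\dots,u(y_2)$ in turn. By (A.1), step $n$ costs at most $C\sum_{j<n}|y_n-y_j|^{-H}$, which is integrable in $y_n$. Thus
$$\mathbb E\|k^{-\tau}T_k\|^{2q}\le C_qk,\qquad\text{and so}\qquad\|T_k\|\prec k^\tau.\tag{A.2}$$

Next we separate scales. Take a smooth radial $\theta\ge0$ supported in $\{|z|<1/2\}$, suitably normalized, and a white noise $\mathcal W$. Scaling shows that $u$ can be realized as
$$u(y)=\int_0^\infty\!\!\int_{\mathbb R^d}\Big[\theta\Big(\frac{y-z}t\Big)-\theta\Big(\frac{-z}t\Big)\Big]t^{H-\frac{d+1}2}\,\mathcal W(dz,dt).$$
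Put $r=k^{-1/H}e^{\sqrt{\log k}}$. Let $U$ be the part with $t>r$. Let $V$ be the integral over $t\le r$ of the first term alone, so that $u=U+V-V(0)$. Adding a constant to $u$ only translates $T_kf$, so below we define $T_k$ using $U+V$.

The representation gives three facts.

- $V$ is stationary and independent of $U$. Its covariance is nonnegative and vanishes at distances at least $r$. Its variance is $cr^{2H}$, and $e^{-ck^2r^{2H}}$ is negligible.
- $\Delta(h):=\mathbb E|V(h)-V(0)|^2$ satisfies $\Delta(h)\ge c\min(|h|,r)^{2H}$, and $\Delta(h)/|h|^{2H}\to1$ as $|h|/r\to0$.
- $r^{1-H}\nabla U(r\,\cdot)$ is a smooth stationary Gaussian field whose law does not depend on $r$.

By the third fact, Gaussian concentration on unit cubes and a union bound give, with overwhelming probability,
$$\sup_D|\nabla U|\le r^{H-1}\log k.\tag{A.3}$$

For $t\in[1,2]$ and $y,y'\in D$ with $y'=y+k^{-1/H}z$, we have
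$$\mathbb E\big[e^{itk(u(y')-u(y))}\mid U\big]=e^{itk(U(y')-U(y))}\,e^{-t^2k^2\Delta(k^{-1/H}z)/2}\longrightarrow e^{-t^2|z|^{2H}/2}\tag{A.4}$$
on the event (A.3). Indeed, the phase is at most $2|z|e^{-(1-H)\sqrt{\log k}}\log k$. The convergence is uniform in $y$, $t$ and bounded $z$. The modulus is at most $e^{-c|z|^{2H}}$ plus a negligible term, so (A.4) may be integrated in $z$.

For dyadic $m$, let $P_m$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on the grid of side $1/m$. Let $\Pi_m$ be the projection onto piecewise constants.

**Lemma A.1.** *Let $m\le k^{1/H}$, $P\in\{P_m,\Pi_m\}$, and let $E\subset D$ be measurable. Let $\mathscr G\supset\sigma(U)$ be a $\sigma$-field independent of $V|_E$. For a $\mathscr G$-measurable bounded operator $\Gamma$ from $L^2(\mathbb R)$ to a Hilbert space,*
$$\|\Gamma T_k1_EP\|\prec k^{-1/2}\Big(m^{d/2}\|\Gamma\|+\|1_EP\|\sup_v\|\Gamma\psi_{k,v}\|\Big).$$
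*If $\Gamma$ has rank one, the second term can be omitted.*

*Proof.* Cut $E$ into pieces $Q$ along a grid of side $r$, and put $Z_Q=\Gamma T_k1_QP$. The pieces form $2^d$ families, within each of which the $Z_Q$ are independent given $\mathscr G$. The Fourier transform of $\mathbb E[\psi_{k,U(y)+V(y)}\mid\mathscr G]$ contains the factor $e^{-c\eta^2r^{2H}}$ with $|\eta|\ge k$. So the conditional means are negligible multiples of $\|\Gamma\|$.

We have $\|1_QP1_Q\|\le C(mr)^d$. Bounding $\Gamma T_k1_Q$ by its Hilbert–Schmidt norm as well, we obtain
$$\Big\|\sum Z_QZ_Q^*\Big\|\le C(mr)^d\|\Gamma\|^2\|T_k\|^2,\qquad\Big\|\sum Z_Q^*Z_Q\Big\|\le k^{2\tau}r^d\|1_EP\|^2\sup_v\|\Gamma\psi_{k,v}\|^2 .$$
For rank-one $\Gamma$, taking traces bounds the second norm by the first.

The noncommutative Khintchine inequality [15] states that, for independent signs $\epsilon_Q$ and Schatten norms with $q\ge2$,
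$$\mathbb E_\epsilon\Big\|\sum\epsilon_QZ_Q\Big\|_{S_q}^q\le C_q\Big(\operatorname{tr}\big(\textstyle\sum Z_QZ_Q^*\big)^{q/2}+\operatorname{tr}\big(\sum Z_Q^*Z_Q\big)^{q/2}\Big).$$
Apply it after conditional symmetrization in each family. All ranks are at most $k^C$, with $C$ independent of $q$, and $k^\tau r^{d/2}=k^{-1/2+o(1)}$. Now (A.2) and Markov's inequality with large $q$ give the claim. ∎

### A.2. Proof of Proposition 2.4

Fix a small $\varepsilon>0$, and dyadic $N\asymp k^{1/d-\varepsilon}$ and $n\asymp k^{1/d-2\varepsilon}$.

**Almost orthogonality.** Let $C_i$ be the grid cubes of side $1/N$, and let $C_i^\circ$ be the concentric cubes of side $1/N-r$. Put $X_i=N^{d/2}T_k1_{C_i^\circ}$. These vectors are independent given $U$. For an index set $I$, let $X_I$ be the operator with columns $X_i$, $i\in I$.

Apply Lemma A.1 with $\Gamma$ the identity, and then with $\Gamma=\langle\cdot,\psi_{k,v}\rangle$. Since $\|\psi_{k,v}\|=Ck^{1/2}$, this gives
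$$\|X_I\|\prec1,\qquad\|X_I^*\psi_{k,v}\|\prec N^{d/2}.$$
The second bound also holds for the supremum over $v$. Indeed, the expression is $k^C$-Lipschitz in $v$. It is negligible for $|v|\ge2k$ when $\sup_D|U+V|\le k$, an event of overwhelming probability.

A third application, with $\Gamma=X_I^*$ and $E=\bigcup_{i\notin I}C_i^\circ$, gives
$$\|X_I^*X_{I^c}\|\prec(N^d/k)^{1/2}.$$
These norms are deterministically at most $k^C$, so the bound also holds for all moments, up to factors $k^{o(1)}$. The off-diagonal part of the Gram matrix $(\langle X_i,X_j\rangle)$ is four times the average of $X_I^*X_{I^c}$ over all $I$. Its norm is therefore $\prec k^{-\varepsilon d/2}$.

For the gaps $E=D\setminus\bigcup C_i^\circ$, we have $\|1_E\Pi_N\|^2\le dNr$. Lemma A.1 then gives $\|T_k1_E\Pi_N\|\prec k^{-c}$. Hence, with overwhelming probability and uniformly over $f=\sum a_iN^{d/2}1_{C_i}$,
$$\|T_kf\|=\Big(\sum a_i^2\|X_i\|^2\Big)^{1/2}+o(1)\|f\|.$$

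**Diagonal terms.** By (2.3), (2.4), (A.4) and $Nr\to0$, we have $\mathbb E[\|X_i\|^2\mid U]=1+o(1)$ on (A.3), uniformly in $i$. Each grid cube of side $1/n$ contains $\asymp k^{\varepsilon d}$ cubes $C_i$. Conditional independence, $\|X_i\|\prec1$ and the Marcinkiewicz–Zygmund inequality show that the average of $\|X_i\|^2-\mathbb E[\|X_i\|^2\mid U]$ over these cubes has modulus $\prec k^{-\varepsilon d/2}$. Thus, with overwhelming probability,
$$\|T_k\Pi_nf\|=(1+o(1))\|\Pi_nf\|\quad\text{uniformly in }f.\tag{A.5}$$

**Remainder.** Lemma A.1 gives $\|T_kP_m\|\prec1+(m^d/k)^{1/2}$ for $m\le k^{1/H}$. Also $\|f-P_mf\|\le Cm^{-\beta}\|f\|_\beta$. Telescope from $n$ to the last dyadic $m\le k^{1/H}$, and use (A.2) for what remains. Uniformly in $f$,
$$\|T_k(f-P_nf)\|\prec\Big(\sum_m m^{-\beta}\big(1+(m^d/k)^{1/2}\big)+k^{\tau-\beta/H}\Big)\|f\|_\beta\prec\big(n^{-\beta}+k^{\tau-\beta/H}\big)\|f\|_\beta .$$
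With $\beta_1=\min(\beta,1)$, we likewise have
$$\|T_k(P_n-\Pi_n)f\|+\|f-\Pi_nf\|\prec n^{-\beta_1}\|f\|_{\beta_1}.$$
For any $\varepsilon'>0$, interpolation and Young's inequality give
$$k^{\varepsilon'}n^{-\beta_1}\|f\|_{\beta_1}\le\tfrac14\|f\|+Ck^{\varepsilon'\beta/\beta_1}n^{-\beta}\|f\|_\beta .$$
Combine these bounds with (A.5), take $\varepsilon$ and $\varepsilon'$ small, and apply Borel–Cantelli. ∎

### A.3. Proof of Proposition 2.5

For $t\in[1,2]$, put
$$Z_{k,t}(f)=(tk)^{d/(2H)}\int_Df\,e^{-itk(U+V)}\,dy.$$
This is $\hat\nu_f(tk)$ times a nonzero factor independent of $f$. Let $Z$ be circular complex white noise on $D$ with intensity $\int e^{-|z|^{2H}/2}dz$.

We claim that for $t\ne t'$, the pair $(Z_{k,t},Z_{k,t'})$, tested on finitely many polynomials, converges in law to two independent copies of $Z$. Condition on $U$ in the event (A.3). The means are negligible. By (A.4), the Hermitian covariances at equal frequencies converge to those of $Z$.

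Every other second moment contains a factor $\mathbb Ee^{ik(t_1V(y)+t_2V(y'))}$, where $t_1,t_2\in\{\pm t,\pm t'\}$ and $t_1+t_2\neq0$. The variance of $t_1V(y)+t_2V(y')$ is at least $cr^{2H}$. For equal signs this follows from the nonnegative covariance, and for opposite signs from the triangle inequality. These moments are therefore negligible.

Any real linear combination of the tested variables is a sum of $J=O(r^{-d})$ terms, each bounded by $A=O(k^{d/(2H)}r^d)$. Their dependency graph has bounded degree. Such a sum, after centering, is asymptotically normal if its variance converges and $JA^3\to0$ [1]. Here $JA^3\le k^{-d/(2H)+o(1)}$, which proves the claim.

Let $\mu$ be the probability measure on $[1,2]$ proportional to $t^{-d/H}\hat\psi(t)^2dt$. For each complex polynomial $f$, the claim and dominated convergence give
$$\int e^{i\operatorname{Re}Z_{k,t}(f)}\,\mu(dt)\longrightarrow\mathbb Ee^{i\operatorname{Re}Z(f)}\tag{A.6}$$
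in mean square. Along a deterministic subsequence, (A.6) holds almost surely for all polynomials with coefficients in $\mathbb Q+i\mathbb Q$.

By (2.4) and Proposition 2.4, almost surely
$$\limsup_k\int|Z_{k,t}(f)|^2\mu(dt)\le C\|f\|^2\qquad\text{for every }f\in W^\beta(D).$$
By density, (A.6) thus holds along the subsequence for all complex $f\in W^\beta(D)$, on one event of full probability.

On that event, the law of $(Z_{k,t}(f_j))_j$ under $\mu$ converges to the law of $(Z(f_j))_j$. By homogeneity, each of these laws is carried by the closed set $\{P=0\}$. So is the limit, whose support contains every vector $(\langle f_j,w\rangle)_j$. ∎

## Appendix B. Proof of Proposition 2.6

The hypothesis says $1\le\beta/H<\tau$. Choose $s,s'$ and $\varepsilon>0$ with $(1+\varepsilon)\beta/H<s<s'<\tau$. Write $\mathcal Nf=\nu_f$, and write $\mathcal N_m$ for the same map with input $u_m$.

For deterministic $f$ supported in a fixed bounded set, Schur's test gives $\mathbb E|\hat\nu_f(\eta)|^2\le C(1+|\eta|)^{-d/H}\|f\|^2$. Since $2s'-d/H<-1$,
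$$\mathbb E\|\mathcal Nf\|_{s'}^2\le C\|f\|^2.\tag{B.1}$$
In particular, $\mathcal N1_D$ is almost surely a bounded continuous function. So $h\mapsto h\circ u$ and its adjoint $\mathcal N$ are bounded between the $L^2$ spaces.

For a compact interval $I$, let $W^s_I$ be the subspace of $W^s(\mathbb R)$ supported in $I$. Multiples of balls and intervals denote concentric dilates.

**Lemma B.1 (Local right inverse).** *Let $O$ be a closed ball with $2O\subset D$. Let $\chi$ be smooth and supported in $O$, and put $L=\mathcal N\chi$. Almost surely on the event that $L>0$ on $3I$, there is a bounded linear map $E:W^s_I\to W^\beta(D)$ with $\mathcal NE=\mathrm{Id}$. It depends measurably on $u$, its values are supported in $2O$, and it is Hilbert–Schmidt as a map into $L^2(D)$.*

*Proof.* The map $\nu\mapsto\chi\cdot(\nu/L)\circ u$ is a right inverse, but its values are too rough. We smooth it and then remove the error.

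**Smoothing estimates.** Let $p_\rho$ be a standard mollifier of radius $\rho$. Put $G_\rho h=\mathcal N(p_\rho*(\chi\,h\circ u))$ and $G_0h=Lh$. We claim that almost surely, for small dyadic $\rho$,
$$\|(G_\rho-G_0)h\|\le C\rho^H|\log\rho|\,\|h\|_1,\qquad\|(G_\rho-G_0)h\|_{s'}\le C|\log\rho|\,\|h\|_{s'}.\tag{B.2}$$

For $|z|\le\rho$, the modulus of continuity of $u$ gives $|u(y+z)-u(y)|\le\delta:=C\rho^H|\log\rho|$. Hence
$$|h(u(y+z))-h(u(y))|^2\le\delta\int_{-\delta}^\delta|h'(u(y)+t)|^2dt.$$
Integrating in $y$, and using the smoothness of $\chi$ and the $L^2$ bounds above, proves the first estimate.

For the second, $G_0$ is bounded because $W^{s'}(\mathbb R)$ is an algebra. The $G_\rho$ are uniformly bounded on $L^2$, which handles output frequencies $|\eta|<1$. On each dyadic band $m\le|\eta|<2m$, split $h$ at frequency $m/2$. The high parts contribute at most
$$C\sum_mm^{2s'}\int_{|\eta'|>m/2}|\hat h(\eta')|^2d\eta'\le C\|h\|_{s'}^2$$
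to the squared norm.

For the low parts, the Fourier kernel of $G_\rho$ is a constant times
$$\mathcal K_\rho(\eta,\eta')=\iint p_\rho(z)\chi(y)e^{-i\eta u(y+z)+i\eta'u(y)}\,dy\,dz.$$
If $|\eta'|\le|\eta|/2$, the variable $\eta(u(y+z)-u(y'+z))-\eta'(u(y)-u(y'))$ has standard deviation at least $\frac12|\eta||y-y'|^H$. Jensen's inequality in $z$ then gives $\mathbb E|\mathcal K_\rho|^2\le C|\eta|^{-d/H}$. By Cauchy–Schwarz, the low parts contribute at most $C\Xi_\rho^2\|h\|_{s'}^2$, where
$$\Xi_\rho^2=\iint_{|\eta|\ge1,\ |\eta'|\le|\eta|/2}|\eta|^{2s'}(1+|\eta'|)^{-2s'}|\mathcal K_\rho|^2\,d\eta\,d\eta',\qquad\mathbb E\,\Xi_\rho^2\le C.$$
Thus $\sum_nn^{-2}\Xi_{2^{-n}}^2<\infty$ almost surely, which proves (B.2).

**Approximate inverse.** For $\nu\in W^s_{2I}$, put $h=\nu/L$. Since $L\in W^{s'}$ is positive on $3I$, we have $\|h\|_s\le C\|\nu\|_s$.

Take $q\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $S_k$ be convolution with $kq(k\,\cdot)$. For large dyadic $K$, put $h_K=S_Kh$, and put $h_k=(S_k-S_{k/2})h$ for dyadic $k>K$. Then $h=\sum_{k\ge K}h_k$ and
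$$\|h_k\|_t\le CK^sk^{t-s}\|\nu\|_s\qquad(0\le t\le s').$$
Let $\vartheta=1-s/s'$, and choose dyadic $\rho_k$ with $\rho_k^H\asymp K^{-(s+2)/\vartheta}k^{-1-\varepsilon}$. Define
$$E_K\nu=\sum_{k\ge K}p_{\rho_k}*(\chi\,h_k\circ u).$$
The $k$-th term has $W^\beta$ norm at most $C\rho_k^{-\beta}\|h_k\|$. Since $(1+\varepsilon)\beta/H<s$, summing gives
$$\|E_K\nu\|_\beta\le CK^{C}\|\nu\|_s,\qquad\|E_K\nu\|\le C\|h\|_{1/4}.\tag{B.3}$$
The embedding $W^s_{2I}\subset W^{1/4}$ is Hilbert–Schmidt, because $s-\frac14>\frac12$. So the Hilbert–Schmidt norms of $E_K:W^s_{2I}\to L^2$ are bounded uniformly in $K$.

We have $\nu=\sum_kG_0h_k$. Interpolating the two estimates in (B.2) gives, for large $K$,
$$\|\mathcal NE_K\nu-\nu\|_s\le C\sum_{k\ge K}|\log\rho_k|\,(k\rho_k^H)^\vartheta K^s\|\nu\|_s\le K^{-1}\|\nu\|_s.\tag{B.4}$$
By the modulus of continuity, $\mathcal NE_K\nu$ is supported within distance $2/K$ of $\operatorname{supp}\nu$.

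**Iteration.** Given $\nu_0\in W^s_I$, put $K_n=2^nK_0$ and $\nu_{n+1}=\nu_n-\mathcal NE_{K_n}\nu_n$. For large $K_0$, which can be chosen measurably, all supports stay in $2I$. By (B.4),
$$\|\nu_n\|_s\le2^{-n(n-1)/2}\|\nu_0\|_s.$$
This decay dominates the factors $K_n^C$ in (B.3). So $E\nu_0=\sum_nE_{K_n}\nu_n$ converges in operator norm into $W^\beta$ and in Hilbert–Schmidt norm into $L^2$. Telescoping gives $\mathcal NE\nu_0=\nu_0$. ∎

**Choice of balls.** We claim that almost surely there are closed balls $O_0,\dots,O_M$ with disjoint doubles in $D$, smooth bumps $\chi_m\ge0$ supported in $O_m$, and intervals $I_m$ such that, for $1\le m\le M$,
$$\mathcal N_m\chi_m>0\text{ on }3I_m,\qquad u_m(2O_j)\subset\operatorname{int}I_m\quad(0\le j\le M,\ j\ne m).\tag{B.5}$$

First fix balls with disjoint doubles in the punctured unit ball, and fix nonzero bumps. The function $\mathcal N_m\chi_m$ is continuous with positive integral, so it is positive on some $3I_m$. The second condition can then be enforced by adding to $u_m$ a function from a fixed countable subset of $C_c^\infty$ that vanishes at $0$ and on $2O_m$. Such functions are Cameron–Martin shifts. So the two conditions hold with positive probability for each $m$, and by independence they hold jointly with positive probability.

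Now fix $y_*\in D$. The rescaled fields $2^{nH}(u_m(y_*+2^{-n}\cdot)-u_m(y_*))$ form a stationary Gaussian sequence. Its covariances at lag $n$ are $O(2^{-n\min(H,1-H)})$, so it is ergodic. Hence (B.5) almost surely holds for arbitrarily small rescaled copies of the configuration. The conditions are open, so the intervals can be taken with rational endpoints. Only countably many configurations are involved, and the almost sure statements below hold for all of them at once.

**Conclusion.** Let $E_m$ be given by Lemma B.1 for $(u_m,O_m,\chi_m,I_m)$. For $j\ne m$, the map $E_j$ is independent of $u_m$. Apply (B.1), conditionally on $u_j$, to the images of an orthonormal basis. Together with (B.5), this shows that $\mathcal N_mE_j:W^s_{I_j}\to W^s_{I_m}$ is Hilbert–Schmidt.

Thus $\mathcal M=(\mathcal N_mE_j)_{m,j}$ is the identity plus a compact operator on $Y=\bigoplus_mW^s_{I_m}$. Its range has finite codimension.

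Let $\mathcal V$ be the span of a fixed infinite linearly independent sequence of smooth functions supported in $O_0$. By (B.1) and (B.5), $(\mathcal N_mf_0)_m\in Y$ for all $f_0\in\mathcal V$. For $f_0$ in a subspace of finite codimension, we can solve $\mathcal M(\nu_j)_j=(\mathcal N_mf_0)_m$. Then $f=f_0-\sum_jE_j\nu_j$ lies in $W^\beta(D)$, equals $f_0$ on $O_0$, and satisfies $\mathcal N_mf=0$ for every $m$. ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1(1).** Suppose $\phi\in W^\beta$ and $R_{\phi,F}[u]=0$. For a.e. $x$, the section $f=\phi(x,\cdot)$ lies in $W^\beta(D)$, and Lemma 2.3 gives $\check F*\nu_f=0$. By admissibility, the entire function $\hat\nu_f$ vanishes on an interval. Hence $\nu_f=0$, and so $T_kf=0$ for all $k$. Proposition 2.4 gives $f=0$.

The set $2\mathcal F^\beta$ is compact in $L^2$, and so is its image under $\phi\mapsto R_{\phi,F}[u]$. Cube averaging converges to the identity uniformly on that image. Thus (2.1) implies $\|R_{\hat\phi-\phi,F}[u]\|=o(1)$ uniformly. A continuous injection on a compact set has a continuous inverse, so $\|\hat\phi-\phi\|=o(1)$ uniformly on the event (2.1). The loss is bounded, so the risk tends to zero. ∎

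**Proof of Theorem 3.1(2).** If $H\le\beta<(d-H)/2$, take $\phi(x,y)=f(y)$ with $f$ from Proposition 2.6. Then (2.2), applied to each input, gives $\mathcal A\phi=0$.

If $\beta<H$, the inputs lie in $C^\gamma(\bar D)$ for some $\gamma>\beta$, and we use nothing else about them. Take linearly independent smooth functions $f_0,\dots,f_M$. The $M\times(M+1)$ matrix with entries $\int_Df_i(y)F(u_m(y)-u_m(x))\,dy$ is $C^\gamma$ in $x$. Near a point where its rank is largest, Cramer's rule gives a nowhere vanishing $C^\gamma$ null vector $(c_i(x))_i$. For every smooth $\zeta$ supported there, the kernel $\zeta(x)\sum_ic_i(x)f_i(y)$ lies in $W^\beta\cap\ker\mathcal A$.

In either case, take a nonzero null kernel $\phi\in\mathcal F^\beta$. The kernels $\pm\phi$ give the same data law, so $\mathcal R_\sigma(\mathcal F^\beta)\ge\|\phi\|^2$. ∎

**Proof of Theorem 3.2.** Write $f_x=\phi_1(x,\cdot)$ and $g_x=\phi_2(x,\cdot)$. Let $a_i$ be the Fourier transform of $\check F_i$ on $\mathbb R\setminus\{0\}$. By Lemma 2.3, there is a set $\Omega_0$ of full measure on which $f_x,g_x\in W^\beta(D)$ and
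$$\check F_1*\nu_{f_x}=\check F_2*\nu_{g_x},\qquad\text{so that}\qquad a_1\hat\nu_{f_x}=a_2\hat\nu_{g_x}.$$
For $x,x'\in\Omega_0$, the entire function $\hat\nu_{f_x}\hat\nu_{g_{x'}}-\hat\nu_{f_{x'}}\hat\nu_{g_x}$ therefore vanishes wherever $a_1\ne0$. So it vanishes identically. Proposition 2.5 gives
$$\langle f_x,w\rangle\langle g_{x'},w\rangle=\langle f_{x'},w\rangle\langle g_x,w\rangle\qquad\text{for all }w\in L^2(D).\tag{C.1}$$

Since $\phi_1$ is not a product, there are $x_0,x_1\in\Omega_0$ with $f_{x_0},f_{x_1}$ linearly independent. By (C.1), the linear form $\langle f_{x_0},\cdot\rangle$ divides $\langle f_{x_1},\cdot\rangle\langle g_{x_0},\cdot\rangle$. Hence $g_{x_0}=cf_{x_0}$ for some $c$. Applying (C.1) to the pair $(x_0,x)$ now gives $g_x=cf_x$ for all $x\in\Omega_0$.

Choose $x\in\Omega_0$ with $\int f_x\ne0$, and put $G=F_1-cF_2$. Then $\check G*\nu_{f_x}=0$. The zeros of $\hat\nu_{f_x}$ are isolated, so the continuous function $a_1-ca_2$ vanishes. Hence $G$ is a polynomial. Convolution with $\nu_{f_x}$ multiplies the leading coefficient of a polynomial by $\int f_x\neq0$, so $G=0$. Finally, $F_1\ne0$ forces $c\ne0$.

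The exceptional events come only from Lemma 2.3 and Proposition 2.5. They do not depend on the kernels or the laws. ∎

## Appendix D. Proof of Theorem 3.3

We use the two-constants theorem in the following form. Suppose $g$ is holomorphic with $|g|\le1$ on a disc of radius $2\rho$. Suppose also that $|g|\le\epsilon\le1$ on a segment of length $l$ in the concentric disc of radius $\rho$. Then
$$|g|\le\epsilon^{\,c/\log(4\rho/l)}\quad\text{on the smaller disc}.\tag{D.1}$$

**Oscillation of the input.** Fix $H'\in(H,1)$. Almost surely, for all small dyadic $h$, the field $u$ oscillates by at least $h^{H'}$ on every segment of length $h$ in $\bar D$ parallel to $e_1$.

To see this, divide a fixed segment into $n=\lfloor h^{-\varepsilon}\rfloor$ equal parts, where $\varepsilon>0$ is small. By (A.1) and stationarity of increments, the probability that all $n$ increments have modulus at most $3h^{H'}$ is at most
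$$\big(Ch^{H'}(n/h)^H\big)^n\le2^{-n}.$$
A union bound over a polynomially fine grid of segments, Hölder continuity and Borel–Cantelli prove the assertion.

**Leaving the graph.** Let $\varphi=\hat\phi-\phi$ be the error of the estimator of Section 2.2 on $\mathcal G^a$, and put $\Psi=\Psi_{\varphi,F}$. The function $R_{\varphi,F}[u]$ has a uniformly bounded $C^{H/2}$ norm. On the event (2.1), it follows that
$$|\Psi(x,u(x))|\le e^{-\ell}\quad\text{on }\bar\Omega,\qquad\ell=c|\log\sigma|.$$

Put $q=\lfloor\ell/\log^2\ell\rfloor$ and fix $x_0\in\Omega$. All constants below are uniform in $x_0$ and $\varphi$. Take a segment in $\bar\Omega$ of length $q^{-a}$, parallel to $e_1$ and containing $x_0$. Cut it into pieces of dyadic length $h\asymp q^{-(a+2)/(1-H')}$, and keep every second full piece.

Cover the range of $u$ by $O(h^{-H'})$ grid intervals of length $h^{H'}/2$. The image of each kept piece contains one of them. So some grid interval $J$ lies in the images of at least $cq^{-a}h^{H'-1}\ge q$ pieces.

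For each $v\in J$, the segment thus contains $q$ points that are $h$-separated and satisfy $u=v$. Lagrange interpolation of $\Psi(\cdot,v)$ at these points gives, for large $\ell$,
$$|\Psi(x_0,v)|\le qh^{-q}e^{-\ell}+C\Lambda^q(q!)^{a-1}q^{-aq}\le e^{-q}\qquad(v\in J).$$

**Deconvolution.** The function $\Psi(x_0,\cdot)$ is holomorphic and bounded in a fixed complex neighborhood of the range of $u$. Since $|J|\ge q^{-C}$, (D.1) bounds it by $Ce^{-cq/\log q}$ on a disc of fixed radius.

Choose $j$ so that $F^{(j)}$ is rational and $O(t^{-2})$ at infinity. Then $(1+v^2)\partial_v^j\Psi(x_0,v)$ is holomorphic and bounded in a fixed neighborhood of $\mathbb R\cup\{\infty\}$ in the Riemann sphere. Cauchy's estimate and a bounded number of applications of (D.1) give
$$\|\partial_v^j\Psi(x_0,\cdot)\|_{L^1(\mathbb R)}\le Ce^{-cq/\log q}.$$

Put $f=\varphi(x_0,\cdot)$. By (2.2), $|\hat\nu_f|\le Ce^{-cq/\log q}$ on a fixed interval where the Fourier transform of $\check F^{(j)}$ is bounded away from zero. Also $|\hat\nu_f(\eta)|\le Ce^{C|\eta|}$ on $\mathbb C$. For dyadic $k\asymp\ell/\log^5\ell$, another application of (D.1) gives
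$$\sup_{|\eta|\le2k}|\hat\nu_f(\eta)|\le\exp\Big(Ck-\frac{cq}{\log q\,\log k}\Big)\le e^{-k}.$$

**Upper bound.** Apply Proposition 2.4 with $\beta=d$ and any $\kappa\in(0,1)$. By (2.4),
$$\|f\|\le Ce^{-k/2}+2k^{-\kappa}\|f\|_d .$$
The compactly supported Gevrey function $f$ satisfies $|\hat f(\xi)|\le Ce^{-c|\xi|^{1/a}}$. Hence $\|f\|_d\le Cm^d\|f\|+Ce^{-cm^{1/a}}$ for every $m\ge1$. Taking $m$ to be a small multiple of $k^{\kappa/d}$ gives
$$\|f\|\le C\exp(-ck^{\kappa/(ad)}).$$
Integrate the square over $x_0$. The complement of (2.1) contributes at most $Ce^{-c\sigma^{-1/2}}$ to the risk. Letting $\kappa\uparrow1$ along a sequence proves the upper bound.

**Lower bound.** Suppose $|u_m|\le C_*$. By analyticity, $t\mapsto F(t-v)$ is within $Ce^{-cL}$ of a polynomial of degree less than $L$ on $[-C_*,C_*]$, uniformly in $|v|\le C_*$.

Fix a nonzero cutoff $0\le\zeta\le1$ supported in $D$, of Gevrey order $a'\in(1,a)$. Compress multiplication by $\zeta^2$ to the real trigonometric polynomials on $D$ of degree at most $n$ in each variable. The eigenvalues lie in $[0,1]$ and have mean $\int\zeta^2$. So $\|\zeta p\|\ge c\|p\|$ on a subspace of dimension at least $cn^d$.

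For a suitable $n\asymp(ML)^{1/d}$, that subspace contains a unit vector $p$ with
$$\int_D\zeta p\,u_m^j\,dy=0\qquad(0\le j<L,\ 1\le m\le M).$$
We have $|\partial^\gamma p|\le Cn^{d/2}(2\pi n)^{|\gamma|}$, and $t^j\le(j!)^ae^{at^{1/a}}$ for $t>0$. Leibniz's rule therefore shows that
$$\phi(x,y)=e^{-Cn^{1/a}}\zeta(y)p(y)$$
belongs to $\mathcal G^a$ for large $C$.

The vanishing moments give $\|\mathcal A\phi\|\le Ce^{-cL}\le\sigma$ for some $L\asymp|\log\sigma|$. The data laws under $0$ and $\phi$ then have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point inequality yields
$$\mathcal R_\sigma(\mathcal G^a)\ge c\|\phi\|^2\ge\exp\big(-C|\log\sigma|^{1/(ad)}\big).$$
The inputs of Assumption 2.2 are almost surely bounded on $\bar D$, so this bound applies to them as well. ∎
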